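# Exactly Balanced Clusterings under the Bipartite Adjacency Criterion: an $\tilde O(n^{1/3})$-Approximation for Hypergraph Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dividing $n$ objects into clusters of prescribed sizes so that the features shared between clusters have small total weight. For two equal clusters this is Minimum Hypergraph Bisection. The best approximation ratio previously known for it is $\tilde O(\sqrt n)$, which is also the limit for general submodular objectives given by a value oracle. We give a randomized polynomial time algorithm with ratio $n^{1/3}\log^{O(1)} n$. It handles any fixed number of clusters and meets the sizes exactly. The algorithm builds a polynomial size dynamic program that approximates the costs of all clusterings within this factor. The known conditional hardness is $n^{1/4-\epsilon}$, and we do not close the remaining gap.

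## 1 Introduction

Many clustering tasks come with requirements on the sizes of the clusters. One version is the following. We are given $n$ objects, each possessing some features, and we must divide them into $q$ clusters of given sizes. We pay for every feature that occurs in more than one cluster. For $q=2$ this cost is the *Bipartite Adjacency* criterion, which Narasimhan and Bilmes [1] used to cluster words. It is also the cut function of the hypergraph whose hyperedges are the features.

The method of [1], following Patkar and Narayanan [2], encourages balance through a ratio objective and improves a partition by moves computed from the principal partition. These moves cannot enforce balance. A move needs a proper subset of one side whose cost per unit weight is no greater than that of the side. So a minimum cut of a connected instance admits no move, however lopsided it is.

Enforcing the sizes exactly is difficult. Räcke, Schwartz and Stotz [3] gave an $\tilde O(\sqrt n)$-approximation for two equal clusters, and we know of no later improvement in the exponent. They also ruled out ratio $n^{1/4-\epsilon}$ under the hypergraph Dense versus Random conjecture. For general symmetric submodular objectives, no algorithm making polynomially many value queries achieves ratio $o(\sqrt{n/\log n})$ [4]. A smaller exponent must therefore use the structure of the criterion.

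In this paper we obtain ratio $n^{1/3}\log^{O(1)}n$, in randomized polynomial time, for every fixed $q$ and arbitrary positive feature weights. The main result, Theorem 8, approximates the cost of every clustering within this factor by one function that dynamic programming can minimize. That function is built without knowing the balance constraints. It therefore also handles object weights given in unary, and any fixed number of balance constraints at once (Corollary 9).

## 2 Preliminaries and Prior Work

Let $V$ be a set of $n$ objects and $F$ a multiset of $m$ features. We identify each feature with the nonempty set of objects that possess it. For $X\subseteq V$, let

$$\gamma(X)=\{e\in F: e\cap X\ne\emptyset\},\qquad F[X]=\{e\in F:e\subseteq X\},\qquad \delta(X)=\gamma(X)\setminus F[X].$$

For $X\subseteq W$, put $\delta_W(X)=\delta(X)\cap F[W]$. Until the Appendix all features have weight one, so the Bipartite Adjacency criterion is $\Gamma_c(X)=|\delta(X)|$.

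Fix $q\ge2$. A *clustering* is a map $\sigma:V\to\{0,\dots,q-1\}$. Its cost $J(\sigma)$ is the number of features on which it is not constant. Its *support* is the set of objects with nonzero label.

For example, let the objects be the cells of a large grid, and let the features be its rows and columns. A $t\times t$ subgrid has $\Gamma_c=2t$, but charging its cells separately gives $2t^2$. The difficulty is to account for such sharing while keeping exact control of the cluster sizes.

Let $\ell=\lceil\log_2(n+m)\rceil$, for the input instance. The notation $\tilde O$ hides powers of $\ell$ and factors depending on $q$. Randomized subroutines are repeated until their failure probability is negligible, and we assume that they succeed.

**Circuits.** We describe dynamic programs by *circuits*, a weighted form of the decomposable circuits of Darwiche [5]. A circuit is an acyclic network of gates. Each gate has a *scope* $X\subseteq V$ and computes a function of $\sigma|_X$ with values in $[0,\infty]$. There are three kinds of gates:

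- a leaf, which has at most one object in its scope and computes an arbitrary function;
- the sum of two gates with disjoint scopes, whose scope is their union;
- the minimum of two gates with the same scope.

The output gate has scope $V$. By changing the leaves, we can permute the labels, scale the function, or add a nonnegative cost for each object depending on its label.

Let $\iota_X$ be $0$ if $\sigma$ vanishes on $X$, and $\infty$ otherwise. This is a sum of leaves. Hence we can add a fixed charge $c\ge 0$ to a gate $g$ with scope $X$ whenever the support meets $X$, by forming $\min(g+c,\ g(\mathbf 0)+\iota_X)$. Minimizing $\iota_X$ over permutations of the labels gives the function that is $0$ if $\sigma$ is constant on $X$, and $\infty$ otherwise. Summing these functions over the connected components of the instance gives a circuit $h_0$, which is $0$ when $J=0$ and $\infty$ elsewhere.

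An *$R$-model* is a circuit $h$ with $J\le h\le RJ$. An *$(R,k)$-model* satisfies $J\le h$ everywhere, and $h\le RJ$ on clusterings whose support has at most $k$ objects.

**Tools.** We use polynomial time submodular minimization [6, 7] and two other results.

*Sparse cuts* ([8]; with object weights, [9, Theorem 1]). There is an integer $\alpha=O(\sqrt\ell)$ with the following property. Given weights $\pi:V\to\{0,1\}$, at least two of them positive, we can minimize
$$\Gamma_c(X)\big/\min\{\pi(X),\pi(V\setminus X)\}$$
within a factor $\alpha/2$ in randomized polynomial time.

*Cut trees* [10]. Given an edge-weighted graph $G$ on $V$, we can construct in polynomial time an edge-weighted tree with leaf set $V$ that has the following property. For every $X$, the minimum tree cut separating $X$ from $V\setminus X$ lies between $\mathrm{cut}_G(X)$ and $\log^{O(1)}n\cdot \mathrm{cut}_G(X)$.

**Earlier work.** For graphs, bisection has an $O(\log n)$-approximation [11]. For hypergraphs, polylogarithmic ratios are known if the balance may be relaxed by a constant. However, the cut trees studied in [3] lose a factor $\Omega(\sqrt n)$ on hypergraphs, which is why we use circuits.

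The hardness in [3] comes from Minimum $k$-Union, where one chooses $k$ of $n$ sets to minimize their union. That problem has an $O(n^{1/4+\epsilon})$-approximation [12]. Red-Blue Set Cover with $n$ sets has an $\tilde O(n^{1/3})$-approximation [13]. Neither algorithm addresses cuts of exact size. Section 4 takes from [13] the idea of sorting sets by size and restricting attention to those that contain a common element.

The ideas of Section 3 also have predecessors. Proposition 3 is a hypergraph version of a standard step in hierarchical decompositions [14]. Proposition 4 is an approximate relative of the unbreakable decompositions used for parameterized bisection [15]. Proposition 5 adapts the removal of weak cuts in [16].

We begin by restating the method of [3] in terms of circuits. Its first step reduces the problem to clusterings with small support.

**Proposition 1** (after [3])**.** *If $(R,k)$-models can be constructed in polynomial time for all instances with at most $n$ objects, then so can $(R+\tilde O(n/k))$-models.*

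*Proof.* For each $B\in\{1,\dots,m\}$, put $\theta=qB/k$ and partition $V$ as follows. Start from $\{V\}$. Split a set $C$ into $X$ and $C\setminus X$ whenever the sparse cut algorithm, run on $(C,F[C])$ with unit weights, finds
$$|\delta_C(X)|<\alpha\theta\min\{|X|,|C\setminus X|\}.$$
An object lies on the smaller side at most $\ell$ times. Hence the number $d_B$ of features crossing the final partition is at most $\alpha\theta n\ell$. Every final set $C$ satisfies $|\delta_C(X)|\ge\theta\min\{|X|,|C\setminus X|\}$ for all $X\subseteq C$.

Take an $(R,k)$-model of $(C,F[C])$, and let $g_C$ be its minimum over all permutations of the labels. Then $h_B=d_B+\sum_C g_C$ is a circuit, and $h_B\ge J$.

Suppose that $J(\sigma)=B$. Within $C$, each label other than a most frequent one occupies at most half of $C$, and hence at most $B/\theta=k/q$ objects. After a permutation of labels, the support in $C$ has size at most $k$. Thus $h_B(\sigma)\le \alpha\theta n\ell+RB$. The required circuit is $\min(h_0,h_1,\dots,h_m)$. □

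**Corollary 2** (after [3])**.** *An $\tilde O(\sqrt n)$-model can be constructed in randomized polynomial time.*

*Proof.* Replace each feature $e$ with $|e|\geq 2$ by a clique with edge weights $1/(|e|-1)$. The resulting graph satisfies $\Gamma_c(X)\le\mathrm{cut}_G(X)\le|X|\Gamma_c(X)$. Take its cut tree. Let $t(\sigma)$ be the least weight of tree edges with differently labelled ends, over all extensions of $\sigma$ to the tree. This is a circuit: use one gate for each tree node and label, and sum over the children.

Write $V_i=\sigma^{-1}(i)$. We have $t(\sigma)\ge\Gamma_c(V_i)$ for every $i$, so $qt\ge J$. The union of the minimum tree cuts for $V_1,\dots,V_{q-1}$ separates all labels. Therefore $t(\sigma)\le\tilde O(k)J(\sigma)$ when the support has size at most $k$. So $qt$ is an $(\tilde O(k),k)$-model. Apply Proposition 1 with $k=\sqrt n$. □

## 3 Local Search and the Decomposition into Blocks

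Fix an integer $\rho$ with $n\le\rho^3$, and an integer $B\in\{1,\dots,m\}$. Call $S\subseteq V$ *cheap* if
$$|S|\le\rho^2\qquad\text{and}\qquad\Gamma_c(S)\le B.$$
By Proposition 1, it is enough to model clusterings with cheap support at cost $\tilde O(\rho)B$. In this section we divide $V$ into blocks such that every cheap set is a union of blocks, apart from at most $\rho$ blocks that it splits. We also control the features that run between blocks.

The first step is a local search for a balanced separator.

**Proposition 3.** *For $W\subseteq V$ with $|W|\ge2$, we can find $A\subseteq F[W]$ in randomized polynomial time such that every component of $(W,F[W]\setminus A)$ has at most $|W|/2$ objects, and every $Z\subseteq W$ satisfies*
$$\min\{|A\cap F[Z]|,\ |A\cap F[W\setminus Z]|\}\le\alpha|\delta_W(Z)|.\tag{1}$$

*Proof.* Start with $A=F[W]$, for which the components are singletons. If $|A|\le1$, then (1) holds. Otherwise, form an auxiliary instance from $(W,F[W])$ by adding a new private object to each feature of $A$. Give the new objects weight one and the old objects weight zero, and run the sparse cut algorithm.

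If it returns a ratio of at least $1/2$, then every ratio is at least $1/\alpha$. This implies (1), by putting the private object of $e$ on the side of $Z$ exactly when $e\subseteq Z$.

Otherwise it returns a cut with $d$ features and with weight more than $2d$ on each side. Each side then contains more than $d$ whole features of $A$. Let $Z$ be the set of old objects on the side that has fewer old objects. Replace $A$ by $(A\setminus F[Z])\cup\delta_W(Z)$. This decreases $|A|$, because $|\delta_W(Z)|\le d$. Every new component lies in $Z$ or in an old component, so it has at most $|W|/2$ objects. There are at most $m$ such moves. □

By (1), a cheap set contains either little of $A$ or nearly all of it. In the second case we should avoid cutting $A$. We use the principal partition to find a single set that takes care of this case for all cheap sets at once. Put
$$\Lambda=2B+2(1+\alpha)\ell B=\tilde O(B).$$

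**Proposition 4.** *In randomized polynomial time we can partition $V$ into* parts *with the following properties. Let $F_0$ be the set of features that meet more than one part, called the* core *features.*

*(a) Every part $Y$ with $|Y|\ge2$ has $\Gamma_c(Y)\le3\Lambda$ and $|Y|\le2\Lambda\rho^2/B$.*

*(b) Every cheap set meets at most $\Lambda$ core features.*

*Proof.* We work from the top down. Sets awaiting refinement are called *regions*, and $V$ is the region of depth zero. A region with one object becomes a part.

For a larger region $W$, take $A$ from Proposition 3. For $Y\subseteq W$ define
$$D(Y)=\delta_W(Y)\cup(A\cap F[W\setminus Y]),\qquad b(Y)=|\gamma(Y)\cap\delta(W)|+\frac{B}{\rho^2}|Y|.$$
A feature of $A$ belongs to $D(Y)$ exactly when it is not contained in $Y$. Any other feature of $F[W]$ belongs to $D(Y)$ exactly when $Y$ cuts it. Hence $|D(Y)|$ is submodular. The function $b$ is submodular and increasing.

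For $i=0,1,\dots,(1+\alpha)B$, put $\lambda_i=(i+\frac13)/\Lambda$ and compute
$$\min_{Y\subseteq W}\big[\,|D(Y)|+\lambda_i\,b(Y)\,\big].\tag{2}$$
Say that $i$ *succeeds* if this minimum is at most $2i+\frac23$. Let $Y$ be a minimizer for the first $i$ that succeeds. Since $|D(Y)|$ is an integer,
$$|D(Y)|\le2i,\qquad b(Y)\le2\Lambda.\tag{3}$$
If no $i$ succeeds, let $Y=\emptyset$.

If $Y$ is nonempty, make it a part. Make the components of $(W\setminus Y,\ F[W\setminus Y]\setminus A)$ regions of the next depth. They have at most $|W|/2$ objects each, so refinement takes place at no more than $\ell$ depths. Write $D_W=D(Y)$. Every feature of $F[W]$ that meets two of the new sets belongs to $D_W$.

Property (a) follows from (3), since $\Gamma_c(Y)\le|D(Y)|+b(Y)\le2(1+\alpha)B+2\Lambda\le 3\Lambda$.

For (b), fix a cheap set $S$. We prove by induction on depth that every refined region satisfies
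$$|D_W\cap F[S]|\le2(1+\alpha)\,|\delta_W(S\cap W)|.\tag{4}$$
Regions of equal depth are disjoint. The right side of (4) therefore sums to at most $2(1+\alpha)B$ at each depth.

Consider a region $W$, and put $Z=S\cap W$ and $d=|\delta_W(Z)|\le B$. Each feature of $\delta(W)$ lies in $D_{W'}$ for an ancestor $W'$ of $W$, namely the deepest region above $W$ that contains the feature. If the feature meets $Z$, then it lies in $\delta(S)$ or in $F[S]$. The induction hypothesis and $|Z|\le\rho^2$ give
$$b(Z)\le B+2(1+\alpha)\ell B+B=\Lambda.$$
By (1), one of the following two cases applies.

First, suppose that $|A\cap F[W\setminus Z]|\le\alpha d$. Then $|D(Z)|\le(1+\alpha)d$. Substituting $Z$ into (2) shows that $i=|D(Z)|$ succeeds. By (3), $|D_W|\le2|D(Z)|\le2(1+\alpha)d$, which gives (4).

Second, suppose that $|A\cap F[Z]|\le\alpha d$. The features of $D_W\cap F[S]$ outside $A$ form the set
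$$G=(\delta_W(Y)\cap F[Z])\setminus A.$$
If $Y$ is empty, so is $G$. Otherwise $Y$ minimizes (2). Since $b$ is increasing, $|D(Y)|\le|D(Y\setminus Z)|$. Now compare these two sets of features.

- Features contained in $W\setminus Z$ belong to both or to neither.
- Features of $\delta_W(Z)$ and of $A\cap F[Z]$ add at most $(1+\alpha)d$ to $|D(Y\setminus Z)|-|D(Y)|$.
- Of the remaining features, none is in $D(Y\setminus Z)$, and those of $G$ are in $D(Y)$.

Thus $|G|\le(1+\alpha)d$. Adding the at most $\alpha d$ features of $A\cap F[Z]$ gives (4).

Every core feature lies in some $D_W$. Summing (4), we find that $S$ contains at most $2(1+\alpha)\ell B$ core features. It meets at most $B$ others, which proves (b). □

A cheap set may still split many parts along very weak cuts. We make those cuts in advance. Put $\tau=B/\rho$.

**Proposition 5.** *In polynomial time we can refine the parts into* blocks, *and assign each non-core feature to a* home *block that it meets, so that:*

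*(a) a cheap set splits at most $\rho$ blocks;*

*(b) each block meets at most $\tau\ell$ non-core features whose home is elsewhere;*

*(c) every set $S$ contains at most $\tau|S|$ non-core features that are not contained in their homes.*

*Proof.* Initially the blocks are the parts, and each non-core feature is at home in the part containing it. Suppose that a block $U$ has a bipartition into nonempty sets $U_1,U_2$ such that fewer than $\tau$ features at home in $U$ meet both. Name them so that $|U_1|\le|U_2|$, and split the block. The features at home in $U$ move to $U_2$ if they meet it, and to $U_1$ otherwise. Repeat while possible. Each test is a minimum cut computation [7].

At the end, a set that splits a block cuts at least $\tau$ features at home there. Each feature has only one home, so a cheap set splits at most $B/\tau=\rho$ blocks. This proves (a).

Follow the sequence of blocks containing a final block $U$. A feature that meets $U$ can leave this sequence only at a split where $U\subseteq U_1$ and the feature meets both sides. There are at most $\ell$ such splits, and each accounts for fewer than $\tau$ features. This proves (b).

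For (c), consider the first split that cuts such a feature. The feature is at home in the block being split, so it is one of the fewer than $\tau$ features counted there. That split increases the number of blocks meeting $S$, and this can happen fewer than $|S|$ times. □

## 4 Computing Bundles from the Principal Partition

It remains to pay for the core features. For a block $U$, let $T_U=\gamma(U)\cap F_0$. For a collection $I$ of blocks, let $T(I)=\bigcup_{U\in I}T_U$. We need an upper bound on $|T(I)|$ that allows for sharing and can be used in a circuit.

Our bound has the following form. We buy a set $P$ of features outright, and give each block a set $R_U$ with $T_U\setminus P\subseteq R_U\subseteq T_U$. We write $R(I)=\bigcup_{U\in I}R_U$. We then divide the blocks into *groups*. Each group $Q$ offers one *bundle* $K_Q\subseteq Q$, whose features can be bought together. The resulting price is
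$$p(I)=|P|+\sum_Q\min\Big\{\sum_{U\in I\cap Q}|R_U|,\ \ |R(K_Q)|+\!\!\sum_{U\in(I\cap Q)\setminus K_Q}\!\!|R_U|\Big\}.\tag{5}$$
However these choices are made, all collections $I,I'$ satisfy
$$p(I)\ge|T(I)|,\qquad p(I\cup I')\le p(I)+\sum_{U\in I'}|T_U|.\tag{6}$$

**Proposition 6.** *The choices can be made in randomized polynomial time so that $\mathbb E\,p(I)=O(\rho\Lambda\ell^2)$ for every fixed $I$ with $|T(I)|\le\Lambda$.*

*Proof.* Start with $P=\emptyset$. Each block with $|T_U|>\Lambda$ forms its own group, with $R_U=T_U$ and an empty bundle. No such block belongs to $I$. Call the other blocks *waiting*.

We run a stage for each $x=\Lambda,\Lambda/2,\Lambda/4,\dots$ with $x\ge1$, so there are $O(\ell)$ stages. At the start of stage $x$, every waiting block has $|T_U\setminus P|\le x$. Put
$$r=\rho^2x/\Lambda,\qquad\lambda=\rho x/\Lambda.$$
The stage has four steps.

1. Add to $P$ every feature that lies in $T_U\setminus P$ for more than $r$ waiting blocks.
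2. Take the waiting blocks that still have $|T_U\setminus P|>x/2$. Set $R_U=T_U\setminus P$ for them. They cease to wait.
3. Sample each feature independently with probability $\min(1,2\ell/x)$. Each block taken in step 2 chooses a sampled feature of $R_U$ as its *anchor*. Blocks with the same anchor form a group. A block with no sampled feature forms its own group, with an empty bundle.
4. For each group $Q$ with an anchor, let $K_Q$ minimize
$$\lambda|R(K)|-\sum_{U\in K}|R_U|\quad\text{over }K\subseteq Q.\tag{7}$$

Problem (7) is a principal partition computation, and is solved by the flow network of [1, Section 4] with the blocks as objects. Blocks still waiting after the last stage have $T_U\subseteq P$. They form singleton groups with $R_U=\emptyset$ and empty bundles.

We bound the contribution of one stage to (5). There are at most $n\le\rho^3$ blocks, so step 1 buys at most $nx/r\le\rho\Lambda$ features.

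An anchor was not bought in step 1, so its group $Q$ has at most $r$ blocks. Comparing $K_Q$ with the empty collection in (7) gives
$$|R(K_Q)|\le rx/\lambda=\rho x.$$
Comparing it with $K_Q\cup(I\cap Q)$ gives
$$\sum_{U\in(I\cap Q)\setminus K_Q}|R_U|\le\lambda|R(I\cap Q)|\le\lambda\Lambda=\rho x.$$
Thus the group contributes at most $2\rho x$. It contributes nothing unless it meets $I$, in which case its anchor is a sampled feature of $T(I)$. The expected number of those is at most $2\ell\Lambda/x$. The anchored groups of the stage therefore contribute at most $4\ell\rho\Lambda$ in expectation.

A block taken in step 2 has no anchor with probability at most $e^{-\ell}\le1/n$, and it then contributes at most $\Lambda$. Over all stages, such blocks contribute at most $\Lambda$ in expectation. Summing these bounds proves the proposition. □

## 5 Exactly Balanced Clusterings

We now assemble the circuit. The blocks have $\tilde O(\rho^2)$ objects, so the square root loss of Corollary 2 is affordable inside them.

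**Proposition 7.** *If $n\le\rho^3$, an $(\tilde O(\rho),\rho^2)$-model can be constructed in randomized polynomial time.*

*Proof.* Fix $B$ and carry out the constructions of Sections 3 and 4. For each block $U$, form the instance on $U$ whose features are the sets $e\cap U$, for $e$ at home in $U$. Let $J_U$ be its cost function. By Proposition 4(a) and Corollary 2, it has an $\tilde O(\rho)$-model $g_U$.

Call a non-core feature *spanning* if it is not contained in its home. For each spanning feature $e$, choose an object $v_e\in e$ in its home, and put
$$u(S)=\tau\ell|S|+\big|\{e\text{ spanning}:v_e\in S\}\big|.$$
For a clustering $\sigma$ with support $S$, let $I(S)$ be the collection of blocks that meet $S$. Define
$$h(\sigma)=p(I(S))+\sum_U g_U(\sigma|_U)+u(S).\tag{8}$$

First, $h$ is a circuit of polynomial size. Combine the term of (5) for a group $Q$ with $\sum_{U\in Q}g_U$. The result is a minimum of two expressions. Each is a constant plus a sum over the blocks of $Q$, where a block contributes $g_U$ and a fixed charge if $S$ meets it. Different groups have disjoint scopes, and $u$ is a sum of costs of individual objects.

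Next, $h\ge J$. Let $e$ be a feature on which $\sigma$ is not constant, so that $e$ meets $S$. If $e$ is a core feature, then it lies in $T(I(S))$, and $p$ pays for it by (6). Otherwise let $U$ be its home. There are three possibilities.

- If $\sigma$ is not constant on $e\cap U$, then $e$ is counted by $J_U\le g_U$.
- If $\sigma$ is a nonzero constant on $e\cap U$, then $e$ is spanning and $v_e\in S$.
- If $\sigma$ vanishes on $e\cap U$, then $e$ meets $S$ in another block. By Proposition 5(b), there are at most $\tau\ell|S|$ such features.

Finally, suppose that $J(\sigma)=B$ and $|S|\le\rho^2$. Then $S$ is cheap. Write $I(S)=I\cup I'$, where $I$ consists of the blocks contained in $S$, and $I'$ consists of the blocks that $S$ splits. Proposition 4(b) gives $|T(I)|\le\Lambda$. Proposition 5(a) gives $|I'|\le\rho$. Each $U\in I'$ lies in a part $Y$ with at least two objects, and $T_U\subseteq\delta(Y)$, so $|T_U|\le3\Lambda$. By (6) and Proposition 6,
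$$\mathbb E\,p(I(S))\le O(\rho\Lambda\ell^2)+3\rho\Lambda=\tilde O(\rho)B.$$
Each feature has at most one home, so
$$\sum_Ug_U(\sigma|_U)\le\tilde O(\rho)\sum_UJ_U(\sigma|_U)\le\tilde O(\rho)B.$$
A spanning feature with $v_e\in S$ lies in $\delta(S)$ or in $F[S]$. Proposition 5(c) therefore gives
$$u(S)\le\tau\ell\rho^2+B+\tau\rho^2=\tilde O(\rho)B.$$
Hence $\mathbb E\,h(\sigma)=\tilde O(\rho)B$, where the expectation is over the sampling in Proposition 6.

By Markov's inequality, one sample achieves twice this bound with probability at least $1/2$. Repeat the sampling independently $n\lceil\log_2q\rceil+s$ times, and take the minimum of the resulting circuits. Except with probability $2^{-s}$, the bound then holds simultaneously for all such $\sigma$, since there are at most $q^n$ clusterings. Take $s$ to be the size of the input. The minimum of these circuits over $B=1,\dots,m$, together with $h_0$, is the required model. □

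In the main theorem, features may have arbitrary positive rational weights, and $J$ counts features with their weights.

**Theorem 8.** *Fix $q\ge2$. There is a randomized polynomial time algorithm that, given an instance with $n\ge2$ objects, constructs a circuit $h$ such that with high probability*
$$J(\sigma)\le h(\sigma)\le O\big(n^{1/3}\log^{O(1)}n\big)\,J(\sigma)\qquad\text{for all }\sigma:V\to\{0,\dots,q-1\}.$$

*Proof.* For unit weights, put $\rho=\lceil n^{1/3}\rceil$. Proposition 7 supplies $(\tilde O(\rho),\rho^2)$-models for all instances with at most $n$ objects. Proposition 1, with $k=\rho^2$, then gives a model with ratio
$$\tilde O(\rho+n/\rho^2)=n^{1/3}\log^{O(1)}(n+m).$$
The constructions are nested to constant depth, so the time and size are polynomial. The Appendix handles general weights and removes the dependence on $m$. □

**Corollary 9.** *Fix $q\ge2$ and $d\ge1$. Suppose that the objects have weights $w_V:V\to\mathbb Z_{\ge0}^d$, given in unary, and that each cluster must have a prescribed total weight. If these constraints are feasible, a randomized polynomial time algorithm finds a clustering that meets them exactly. With high probability its cost is $O(n^{1/3}\log^{O(1)}n)$ times the optimum. In particular, Minimum Hypergraph Bisection has this approximation ratio.*

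*Proof.* Construct $h$ from Theorem 8. At each gate, keep a table indexed by the possible total weights of the $q$ clusters within its scope. An entry records the least value of the gate with those totals, and a labelling that attains it. The tables have polynomial size.

At a minimum gate, take entrywise minima. At a sum gate, try all ways of dividing the totals between the two inputs, which is valid because their scopes are disjoint. The output table gives a feasible $\sigma$ that minimizes $h$. For an optimal feasible $\sigma^*$,
$$J(\sigma)\le h(\sigma)\le h(\sigma^*)\le O\big(n^{1/3}\log^{O(1)}n\big)J(\sigma^*).\qquad\square$$

The same tables handle intervals of allowed weights. Nonnegative costs for placing individual objects in particular clusters can also be added at the leaves, and these costs are not multiplied by the approximation factor.

The exponent $1/3$ arises twice. Propositions 1 and 7 trade $n/k$ against $\sqrt k$, and Proposition 6 separately needs $n\le\rho^3$. To reach the conditional lower bound $n^{1/4-\epsilon}$ by this method, both steps would have to be improved. Whether that bound can be attained remains open.

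## References

[1] M. Narasimhan and J. Bilmes. "Local search for balanced submodular clusterings", IJCAI 2007.

[2] S. B. Patkar and H. Narayanan. "Improving graph partitions using submodular functions", *Discrete Applied Mathematics*, 131, 2003.

[3] H. Räcke, R. Schwartz and R. Stotz. "Trees for vertex cuts, hypergraph cuts and minimum hypergraph bisection", SPAA 2018.

[4] Z. Svitkina and L. Fleischer. "Submodular approximation: sampling-based algorithms and lower bounds", *SIAM J. Computing*, 40(6), 2011.

[5] A. Darwiche. "Decomposable negation normal form", *J. ACM*, 48(4), 2001.

[6] M. Grötschel, L. Lovász and A. Schrijver. "The ellipsoid method and its consequences in combinatorial optimization", *Combinatorica*, 1, 1981.

[7] M. Queyranne. "Minimizing symmetric submodular functions", *Math. Programming*, 82, 1998.

[8] A. Louis and Y. Makarychev. "Approximation algorithms for hypergraph small-set expansion and small-set vertex expansion", *Theory of Computing*, 12, 2016.

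[9] A. Chen, L. Orecchia and E. Tani. "Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game", arXiv:2301.08920.

[10] C. Harrelson, K. Hildrum and S. Rao. "A polynomial-time tree decomposition to minimize congestion", SPAA 2003.

[11] H. Räcke. "Optimal hierarchical decompositions for congestion minimization in networks", STOC 2008.

[12] E. Chlamtáč, M. Dinitz and Y. Makarychev. "Minimizing the union: tight approximations for small set bipartite vertex expansion", SODA 2017.

[13] E. Chlamtáč, Y. Makarychev and A. Vakilian. "Approximating red-blue set cover and minimum monotone satisfying assignment", APPROX 2023.

[14] H. Räcke, C. Shah and H. Täubig. "Computing cut-based hierarchical decompositions in almost linear time", SODA 2014.

[15] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk and S. Saurabh. "Minimum bisection is fixed parameter tractable", STOC 2014.

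[16] A. Benczúr and D. Karger. "Approximating s-t minimum cuts in $\tilde O(n^2)$ time", STOC 1996.

[17] Y. Chen, S. Khanna and A. Nagda. "Near-linear size hypergraph cut sparsifiers", FOCS 2020.

## Appendix

*Proof of Theorem 8 for general weights.* By [17], a randomized polynomial time algorithm finds a reweighted set of $O(n\log n)$ features that, with high probability, preserves every value of $\Gamma_c$ within a factor $1\pm\frac12$. Since
$$2J(\sigma)\le\sum_i\Gamma_c(\sigma^{-1}(i))\le qJ(\sigma),$$
it also preserves $J$ within a factor depending only on $q$. After rescaling, we may assume that $m=O(n\log n)$.

For each value $\omega$ among the feature weights $w_F(e)$, form a unit weight instance as follows. Contract every feature heavier than $\omega$. Replace every other feature $e$ by $\lceil m\,w_F(e)/\omega\rceil$ copies. This instance has at most $n$ objects and $m^2$ features, so it has a model with ratio $n^{1/3}\log^{O(1)}n$. Multiply that model by $\omega/m$.

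A leaf of this model may refer to a contracted set $X$. Replace it by a circuit on $X$ that has the same values on constant labellings and is infinite elsewhere. The resulting circuit $h^{\omega}$ on $V$ satisfies $h^\omega\ge J$, because the weights were rounded up.

If $J(\sigma)>0$, let $\omega$ be the largest weight of a feature on which $\sigma$ is not constant. Then $\sigma$ is constant on every contracted set. Rounding increases its cost by at most $m\cdot\omega/m\le J(\sigma)$. Thus $h^\omega(\sigma)=O(n^{1/3}\log^{O(1)}n)J(\sigma)$. The minimum of $h_0$ and all the circuits $h^\omega$ proves the theorem. □
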